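# Informed Critics That Forget: When and by How Much Partial Information Beats the Full State

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed asymmetric actor-critic methods give the critic a privileged signal during training and use its temporal-difference (TD) errors as advantage estimates. Every signal yields unbiased estimates. We ask whether a partial signal can make them less noisy than the full state does, even when all value functions are exact. The total noise is the same for the symmetric critic, the full-state critic, and every critic that remembers its past signals. A critic that sees only the current signal can do better. We show that it can do so exactly when two consecutive histories are value-aliased, and that one privileged bit then suffices. Over a horizon $H$, the smallest possible noise ratio is $H\sin^2(\pi/2H)$. For every environment observed with delay $D$, we construct a signal, independent of the reward and the policy, that multiplies the noise due to transitions by at most $\pi^2/D$. In a delayed Markov decision process, no signal achieves a noise ratio below $1/(D+1)$. We extend the construction to environments without delay. We also exhibit two signals that are equally informative at every step but whose policy gradient variances differ by a factor of order $H^2$.

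## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) [1] must act on its history of observations and actions. During training, a simulator usually knows more. Asymmetric actor-critic methods pass this knowledge to the critic, most often as the full state [2, 3].

Ebi et al. [4] use informed POMDPs [5] to let the critic condition on the history and an arbitrary current signal. They prove that the policy gradient stays unbiased, observe that a partial signal can outperform the full state, and ask how signals should be chosen. Their follow-up [6] proposes two tests of how informative a signal is about the return. In their account, a more informative signal predicts better but may require a more complex model.

Existing theory gives no reason to prefer a partial signal once the critic is exact. If a Q-function weights the score, adding the state can only increase the variance of each term [7]. If the critic is a baseline for Monte Carlo returns, adding information can only reduce the squared residual [8]. In both cases an extreme choice of signal is optimal. Full-state critics have also been justified by the removal of aliasing [9] and applied to delayed observations [10].

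In this work, we study the TD-error estimator that defines the informed asymmetric actor-critic in [4, 6]. For this estimator, partial information can beat both extremes by an unbounded factor. The reason is specific to the informed critic: it receives $i_t$ but not $i_{t-1}$, so its predictions need not form a martingale. We determine when this helps (Theorem 4.1), the largest possible gain (Theorem 4.2), and the optimal order of the gain under delay (Theorem 4.3). Theorem 4.4 gives a guarantee without any delay assumption. To our knowledge, these are the first results showing that an exact partially informed critic can be better than both the symmetric and the full-state critic.

Several ingredients come from earlier work. The conservation of noise under perfect recall is the martingale variance identity, familiar for returns [11] and for Bayesian beliefs [12]. The split of a return into action and transition effects appears in [13]. Our Gaussian example borrows the slowly rotating projections of the quantum Zeno effect [14]. Conditional expectations under non-nested information, and their spherical geometry, have been used to bound how far opinions can disagree [15, 16]. Our main construction builds on Sethuraman's stick-breaking representation [17].

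## 2 Background

This section fixes the model and defines the noise of an informed critic. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of random variables, $|\cdot|$ for the Euclidean norm, and $\Delta Y_t=Y_{t+1}-Y_t$.

### 2.1 Partially observable Markov decision processes

We consider a POMDP with transition kernel $T$, observation kernel $O$, horizon $H\ge2$, and discount $\gamma\in(0,1]$. States, actions, and observations are finite, except in two Gaussian examples. A fixed policy draws $a_t\sim\pi(\cdot|h_t)$, where $h_t=(o_0,a_0,\dots,o_t)$. The return is $G=\sum_{t<H}\gamma^tr_t$, and the history advantage is $A_t=Q^\pi(h_t,a_t)-V^\pi(h_t)$.

**Assumption 2.1 (Fixed start and observed rewards).** *The pair $(s_0,o_0)$ is deterministic, and $r_t$ is a function of $h_{t+1}$.*

A random start is modeled as the first transition. Thus no critic learns anything about the return before its first TD error.

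### 2.2 Informed POMDP

Let $\omega$ be a random seed, independent of the trajectory. A *privileged signal* is a sequence $i=(i_t)$ in which $i_t$ is a measurable function of $(s_{0:t},h_t,\omega)$.

This includes every signal $i_t\sim I(\cdot|s_t)$ of [4]. Conversely, taking $(s_{0:t},h_t,\omega)$ as the state and $(i_t,o_t)$ as the information gives an informed POMDP. This enlargement changes neither the execution behavior nor the full-state value $V^\pi(h_t,s_t)$.

The informed value function is
$$V^\pi(h_t,i_t)=\mathbb E\Big[\sum_{t\le k<H}\gamma^{k-t}r_k\,\Big|\,h_t,i_t\Big].$$
A signal has *perfect recall* if $(h_{t+1},i_{t+1})$ determines $i_t$ for every $t$.

### 2.3 Noise of the informed actor-critic

With $\psi_t=\nabla_\theta\log\pi_\theta(a_t|h_t)$, the estimator of [4] is
$$\hat g=\sum_{t<H}\gamma^t\delta_t\psi_t,\qquad \delta_t=r_t+\gamma V^\pi(h_{t+1},i_{t+1})-V^\pi(h_t,i_t).$$

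**Definition 2.1 (TD noise).** *The TD noise of a signal and the optimal TD noise are*
$$\mathcal N(i)=\sum_{t<H}\gamma^{2t}\,\mathbb E(\delta_t-A_t)^2,\qquad \mathcal N^\star=\inf_i\mathcal N(i).$$

Let $g^\circ=\sum_t\gamma^tA_t\psi_t$ be the estimator with exact advantages. If each time step has its own policy parameters, scores at different times are orthogonal, so
$$\mathbb E|\hat g-g^\circ|^2=\sum_t\gamma^{2t}\,\mathbb E\big[|\psi_t|^2(\delta_t-A_t)^2\big].\tag{1}$$
Up to the size of the scores, $\mathcal N(i)$ is then the gradient error caused by using TD errors. Corollary 4.1 treats shared parameters.

Define the residual return, its informed prediction, and its variance by
$$Z=G-\mathbb EG-\sum_{t<H}\gamma^tA_t,\qquad Y_t=\mathbb E[Z|h_t,i_t],\qquad \mathcal N_0=\|Z\|^2 .$$

**Proposition 2.1 (Conservation of TD noise).** *For every signal, $Y_0=0$, $Y_H=Z$, $\gamma^t(\delta_t-A_t)=\Delta Y_t$, and $\mathbb E[\delta_t|h_t,a_t]=A_t$. Moreover,*
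$$\mathcal N(i)=\sum_{t<H}\|\Delta Y_t\|^2=\mathcal N_0-2\sum_{t<H}\langle Y_t,\Delta Y_t\rangle.\tag{2}$$
*If the Bellman equation $\mathbb E[\delta_t|h_t,i_t]=0$ holds for all $t$, then $\mathcal N(i)=\mathcal N_0$. This is the case for the empty signal, the full state, and every signal with perfect recall.*

A critic with perfect recall can therefore move noise between time steps but cannot reduce the total. To separate the sources of this noise, let
$$\xi_k=\mathbb E[Z|s_{0:k},h_{k-1},a_{k-1}]-\mathbb E[Z|s_{0:k-1},h_{k-1},a_{k-1}]$$
be the effect of the $k$-th transition, and set
$$\beta=\sum_{k=1}^H\|\xi_k\|^2,\qquad \alpha=\mathcal N_0-\beta\ge0 .$$
We call $\beta$ the *transition noise*. The remainder $\alpha$ comes from sampling actions and observations.

## 3 Forgetful Privileged Signals

We first show the mechanism in an example, and then develop a construction for arbitrary dynamics.

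### 3.1 A Gaussian example

Let $\gamma=1$, $a_t\in\{0,1\}$, and $r_t=a_t$. The first transition draws a hidden bonus $z\sim N(0,1)$, which is added to the last reward. The actor learns nothing about $z$ before time $H$. It plays $1$ with probability $1/(1+e^{-\theta})$, and we take $\theta=0$.

Here $A_t=\psi_t=a_t-\frac12$, $Z=z$, and $\hat g=H/4+\sum_t\psi_t\Delta Y_t$. Hence $\operatorname{Var}\hat g=\mathcal N(i)/4$ for every signal that ignores the actions. The symmetric and full-state critics both give variance $1/4$.

Now draw one independent $y\sim N(0,1)$ per episode, and let
$$i_t=z\sin\varphi_t+y\cos\varphi_t,\qquad \varphi_t=\frac{\pi t}{2H}.\tag{3}$$
Then
$$Y_t=i_t\sin\varphi_t=\tfrac12z+\tfrac12(-z\cos2\varphi_t+y\sin2\varphi_t).$$
The prediction travels from $0$ to $z$ along a semicircle, in $H$ chords of length $\sin(\pi/2H)$. Therefore
$$\mathcal N(i)=\kappa_H:=H\sin^2\frac{\pi}{2H}\le\frac{\pi^2}{4H}.$$
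Forgetting is essential, because two consecutive signals would determine $z$.

### 3.2 Dirichlet beliefs

Let $z$ have an arbitrary law $\mu$ on a finite set. Put $z_1=z$, and draw independent *decoys* $z_2,z_3,\ldots\sim\mu$. Let $0=\Gamma_0<\Gamma_1<\cdots$ be the arrival times of an independent unit-rate Poisson process. For a level $p\in(0,1)$, with $\lambda=p/(1-p)$, define
$$w_k(p)=\exp(-\lambda\Gamma_{k-1})-\exp(-\lambda\Gamma_k),\qquad B_p=\sum_{k\ge1}w_k(p)\,\mathbf 1_{z_k},$$
where $\mathbf 1_z$ is the point mass at $z$. Set $B_0=\mu$ and $B_1=\mathbf 1_z$. All levels use the same decoys and arrival times. We write $B_p(f)$ for the mean of $f$ under $B_p$.

**Lemma 3.1 (Calibration and smoothness).** *The conditional law of $z$ given $B_p$ is $B_p$. If $\mu(f)=0$, then $\|B_p(f)\|^2=p\,\mu(f^2)$ for all $p\in[0,1]$. For $0\le p<q\le1$,*
$$\|B_q(f)-B_p(f)\|^2=d(p,q)\,\mu(f^2),\qquad d(p,q)=\frac{(q-p)^2}{p+q-2pq}.$$
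*Furthermore, $d(p,q)\le q-p$, and $d(\sin^2x,\sin^2x')\le2\sin^2(x'-x)$ for $0\le x<x'\le\pi/2$.*

A martingale pays $q-p$ to raise its explained variance from $p$ to $q$. Away from the endpoints, the Dirichlet belief pays only order $(q-p)^2$, for every $f$ at once.

### 3.3 The Dirichlet signal

**Definition 3.1 (Delay).** *A POMDP has delay $D\ge1$ if $o_t$ is a deterministic function of $s_{0:(t-D)^+}$ and $a_{0:t-1}$. The delay is exact if, in addition, $h_t$ determines $s_{0:(t-D)^+}$.*

Any POMDP whose observations and rewards arrive $D$ steps late has delay $D$, once sensor noise and pending messages are included in the state. A delayed MDP has exact delay. Under delay, observations add no randomness, so
$$\alpha=\sum_t\gamma^{2t}\,\mathbb E\big(A^\pi(h_t,s_t,a_t)-A_t\big)^2,$$
where $A^\pi(h,s,a)$ is the history-state advantage. Thus $\alpha=0$ when the hidden state affects values but not advantages.

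**Definition 3.2 (Dirichlet signal).** *Let $L=\lceil D/2\rceil$ and $p_j=\sin^2(\pi j/2L)$. For $t<L$, the signal is empty. For $n\ge1$, put $b=(n-1)L$ and $e=nL$. Build Dirichlet beliefs for the block $z=s_{b+1:e}$, with*
$$\mu(z)=\prod_{k=b}^{e-1}T(s_{k+1}|s_k,a_k).$$
*At time $t=e+j$, where $0\le j<L$, the signal is $i_t=(s_{0:b},B_{p_j})$.*

The decoys are obtained by replaying the recorded actions from $s_b$. The construction uses neither the reward function nor the policy.

## 4 Theoretical Analysis of Forgetful Signals

We now characterize when partial information reduces the TD noise, and by how much. All proofs are in Appendix A.

### 4.1 Existence and size of the gain

Call a history $h_t$ *aliased* if it has positive probability and $V^\pi(h_t,s_t)$ is not almost surely constant given $h_t$.

**Theorem 4.1 (When partial information wins).** *We have $\mathcal N^\star<\mathcal N_0$ if and only if some aliased history has an aliased one-step extension. In that case, a signal with values in $\{0,1\}$ satisfies $\mathcal N(i)<\mathcal N_0$.*

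The full state is thus a suboptimal signal as soon as uncertainty about the value can last for two steps.

**Theorem 4.2 (Largest possible gain).** *In every POMDP, every signal satisfies*
$$\kappa_H\,\mathcal N_0\le\mathcal N(i)\le H\mathcal N_0 .$$
*The constant $\kappa_H$ is optimal for every $H$. If $y$ in (3) is redrawn independently at each step, the noise in Section 3.1 rises from $\kappa_H$ to $\kappa_H+\frac H4\cos\frac\pi H$.*

### 4.2 Optimal noise under delay

Our main result shows that a gain of this order does not depend on Gaussian structure.

**Theorem 4.3 (TD noise under delay).** *In every POMDP with delay $D$, for every reward function and policy, the Dirichlet signal satisfies*
$$\mathcal N(i)\le\alpha+\min\Big\{1,\frac{\pi^2}{D}\Big\}\,\beta .\tag{4}$$
*If the delay is exact, every signal satisfies*
$$\mathcal N(i)\ge\frac{\alpha+\beta}{D+1}.\tag{5}$$
*Neither the coefficient of $\alpha$ in (4) nor the constant $1/(D+1)$ in (5) can be improved in general.*

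The full-state critic has noise $\alpha+\beta$. In every delayed MDP with $\alpha=0$, the optimal noise therefore lies between $\mathcal N_0/(D+1)$ and $\pi^2\mathcal N_0/D$. In this case the gain carries over to the gradient of any policy class, including recurrent networks.

**Corollary 4.1 (Gradient error with shared parameters).** *Suppose the POMDP has delay $D$, $\alpha=0$, and $c\le|\psi_t|^2\le C$ for all $t$. Then $\mathbb E|\hat g-g^\circ|^2$ is at most $C\pi^2\mathcal N_0/D$ for the Dirichlet signal. It is at least $c\,\mathcal N_0$ for both the symmetric and the full-state critic.*

### 4.3 Environments without delay

Without delay, the actor learns about a block while it is being disclosed to the critic, so the decoys must follow the actor's belief. Fix $L\ge1$, and set $s_t=s_H$ and $h_t=h_H$ for $t>H$. For $t\ge nL$, let
$$m^n_t=\mathbb E[Z|s_{0:nL},h_t],\qquad X^n_t=m^n_t-m^{n-1}_t\quad(n\ge1).$$
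Let $\nu^n_t$ be the law of $X^n_t$ given $(s_{0:(n-1)L},h_t)$. With $W_2$ the quadratic Wasserstein distance, define
$$F_L=\sum_{n\ge0}\|m^n_{(n+2)L}-m^n_{nL}\|^2,\qquad S_L=\sum_{n\ge1}\sum_{t=nL}^{(n+1)L-1}\mathbb E\,W_2^2(\nu^n_t,\nu^n_{t+1}).$$
The term $F_L$ measures the variance that is both generated and observed within $2L$ steps. The term $S_L$ measures how quickly the remaining uncertainty changes shape.

**Theorem 4.4 (General POMDPs).** *For every POMDP, policy, and $L\ge1$,*
$$\sqrt{\mathcal N^\star}\le\sqrt{F_L}+\sqrt{S_L}+\pi\sqrt{\mathcal N_0/L}.$$

**Corollary 4.2 (Weak sensors).** *If $\sum_o\min_sO(o|s)\ge1-\varepsilon$ for some $\varepsilon\in(0,1]$, then*
$$\sqrt{\mathcal N^\star}\le4\sqrt\alpha+13\,\varepsilon^{1/4}\sqrt{\mathcal N_0}.$$

For example, let a simple random walk be shown with probability $\varepsilon$ at each step, and let $G$ be the last position shown. With $\rho_k=1-(1-\varepsilon)^{H-k+1}$, we have $\mathcal N_0=\sum_k\rho_k$ and $\beta=\sum_k\rho_k^2$, so $\alpha\le1/\varepsilon$. For long horizons, $\mathcal N^\star/\mathcal N_0=O(\sqrt\varepsilon)$.

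### 4.4 Discussion

**Informativeness.** The two Gaussian signals in Theorem 4.2 give the same joint law of $(G,h_t,i_t,a_t)$ at every $t$. Their gradient variances differ by a factor asymptotic to $H^2/\pi^2$. The criteria of [6] are defined through these single-step laws, so they cannot separate the two. A criterion for gradient variance must account for how signals are coupled over time.

**The Bellman equation.** By Proposition 2.1, every gain above requires the Bellman equation to fail. Hence the informed Bellman equation stated in [4, Eq. 7] and [6] does not hold for all signals. The unbiasedness theorem of those papers is unaffected. TD learning targets a different function, which has its own guarantee.

**Proposition 4.1 (The TD fixed point).** *Let $\tilde V_H=0$ and $\tilde V_t=\mathbb E[r_t+\gamma\tilde V_{t+1}|h_t,i_t]$. The TD errors of $\tilde V$ have conditional mean $A_t$ given $(h_t,a_t)$, and their TD noise is $\mathcal N_0-\operatorname{Var}\tilde V_0$. For the signal (3), this equals $1-\cos^{2H}(\pi/2H)\le\kappa_H$.*

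The Gaussian gain therefore survives bootstrapping. The Dirichlet signal is empty at time $0$, so bootstrapping directly on it would lose the gain. One can instead learn the usual history-state critic and use
$$V^\pi(h_t,i_t)=\mathbb E[V^\pi(h_t,s_t)|h_t,i_t].$$
The right side averages that critic over the weighted blocks in $B_{p_j}$, propagated to time $t$ with the recorded actions.

## 5 Conclusion

A partial privileged signal can give better advantage estimates than the full state, with no appeal to model capacity. The gain comes from forgetting, and under delay the transition noise can be reduced by a factor proportional to the delay.

Our results concern exact critics, one-step TD errors, and a fixed policy. They do not bound the cost of learning the critic or simulating decoys. We also do not claim that they explain the experiments of [4], where the signal noise is redrawn at each step. The exact optimum for a given environment with $\alpha>0$, and the best exponent in Corollary 4.2, remain open.

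## A Proofs

Throughout, $m_t=\mathbb E[Z|h_t]$ and $M_t=\mathbb E[Z|s_{0:t},h_t]$. Since the seed is independent of the trajectory, $Y_t=\mathbb E[M_t|h_t,i_t]$.

Put $\zeta_k=M_k-M_{k-1}-\xi_k$. Revealing the action, the transition, and the observation in turn splits $M_k-M_{k-1}$ into three martingale increments, of which $\xi_k$ is the second. Hence all the $\xi_k$ and $\zeta_k$ are orthogonal, they sum to $Z$, and $\sum_k\|\zeta_k\|^2=\alpha$.

### A.1 Proof of Proposition 2.1

Given $h_k$, the action $a_k$ is independent of $(s_{0:k},\omega)$, so $\mathbb E[A_k|s_{0:k},h_k,\omega]=0$. With Assumption 2.1, this gives $Y_0=0$, $Y_H=Z$, and
$$Y_t=\sum_{k<t}\gamma^k(r_k-A_k)+\gamma^tV^\pi(h_t,i_t)-\mathbb EG.\tag{6}$$
Taking differences yields $\Delta Y_t=\gamma^t(\delta_t-A_t)$.

The same independence gives $\mathbb E[Y_t|h_t,a_t]=m_t$. Also,
$$\mathbb E[Y_{t+1}|h_t,a_t]=\mathbb E[Z|h_t,a_t]=m_t+\gamma^t\big(Q^\pi(h_t,a_t)-V^\pi(h_t)-A_t\big)=m_t .$$
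Thus $\mathbb E[\delta_t|h_t,a_t]=A_t$.

Summing $\|Y_{t+1}\|^2-\|Y_t\|^2=\|\Delta Y_t\|^2+2\langle Y_t,\Delta Y_t\rangle$ proves (2). The Bellman equation is equivalent to $\mathbb E[\Delta Y_t|h_t,i_t]=0$, which makes each inner product vanish. It holds under perfect recall by the tower property. It holds for the full state because the Markov property gives $Y_t=M_t$. ∎

### A.2 Proof of Lemma 3.1

The variables $v_k=1-\exp(-\lambda(\Gamma_k-\Gamma_{k-1}))$ are independent $\mathrm{Beta}(1,1/\lambda)$, and $w_k=v_k\prod_{l<k}(1-v_l)$. By Theorem C.1, $B_p\sim\mathrm{Dir}(\mu/\lambda)$, and given $z$ its law is $\mathrm{Dir}(\mu/\lambda+\mathbf 1_z)$. The ratio of the second density to the first at a point $B$ is $B(z)/\mu(z)$. Bayes' rule gives the first claim, which is trivial for $p\in\{0,1\}$.

The $f(z_k)$ are independent, centered, and independent of the weights. Hence $\langle B_p(f),B_q(f)\rangle=K(p,q)\mu(f^2)$, where $K(p,q)=\mathbb E\sum_kw_k(p)w_k(q)$. Let $p,q\in(0,1)$ and $\lambda'=q/(1-q)$. Summing a geometric series,
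$$K(p,q)=\frac{1-\frac1{1+\lambda}-\frac1{1+\lambda'}+\frac1{1+\lambda+\lambda'}}{1-\frac1{1+\lambda+\lambda'}}=\frac{pq(2-p-q)}{p+q-2pq}.$$
For centered $f$, the endpoints correspond to $w_k(0)=0$ and $w_k(1)=\mathbf 1\{k=1\}$. They give $K(0,q)=0$ and $K(p,1)=\mathbb Ew_1(p)=p$. In all cases, $K(p,p)=p$ and $p+q-2K(p,q)=d(p,q)$.

The bound $d\le q-p$ follows from $p+q-2pq\ge q-p$. For $p=\sin^2x$ and $q=\sin^2x'$, we have $q-p=\sin(x'+x)\sin(x'-x)$ and
$$p+q-2pq=\sin^2x\cos^2x'+\cos^2x\sin^2x'\ge\tfrac12\sin^2(x'+x).$$
This gives the last bound. ∎

### A.3 Proof of Theorem 4.1

We have $\|Y_t\|^2=\langle Y_t,M_{t+1}\rangle$, and $M_{t+1}-Y_{t+1}$ is orthogonal to all functions of $(h_{t+1},i_{t+1})$. Therefore
$$-\langle Y_t,\Delta Y_t\rangle=\langle Y_t-m_t,\,M_{t+1}-Y_{t+1}\rangle=\mathbb E\operatorname{Cov}(Y_t,M_{t+1}\,|\,h_{t+1},i_{t+1}).\tag{7}$$
By (6), a history $h_t$ is aliased exactly when $M_t$ is not constant on it.

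*Necessity.* On a history that is not aliased, $M_t=Y_t=m_t$. If no two consecutive histories are aliased, one factor in the middle term of (7) vanishes on almost every trajectory. Then (2) gives $\mathcal N(i)=\mathcal N_0$ for every signal.

*Sufficiency.* Let $h$ at time $t$ and its extension $h'$ be aliased. Using the seed, draw a bit $c$ that equals $1$ with probability $2/3$ if $M_t>m_t$, and with probability $1/3$ otherwise. Let $E$ be the event that $h_{t+1}=h'$ and $M_{t+1}$ takes its smallest possible value on $h'$. Set $c'=0$ on $E$ and $c'=c$ elsewhere. Define $i_k=0$ for $k<t$, $i_t=c$, and $i_k=c'$ for $k>t$.

For $k\ne t$, the pair $(h_{k+1},i_{k+1})$ determines $Y_k$, so (7) vanishes. At time $t$, the variable $Y_t$ is constant on every cell of $(h_{t+1},c')$ except $\{h_{t+1}=h',c'=0\}$. Both values of $c$ have positive probability in that cell.

On this cell, $Y_t$ is strictly larger when $c=1$, because
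$$\mathbb E[(M_t-m_t)c\,|\,h]=\tfrac13\mathbb E[(M_t-m_t)^+|\,h]>0.$$
When $c=1$, the variable $M_{t+1}$ equals its minimum. When $c=0$, its conditional mean is strictly larger, since $h'$ is aliased and $c=0$ is possible on every trajectory. The covariance is therefore negative, and (2) gives $\mathcal N(i)<\mathcal N_0$. ∎

### A.4 Proof of Theorem 4.2

We may assume $\mathcal N_0>0$. Since $\langle Y_t,Z-Y_t\rangle=0$, each $Y_t$ lies on the sphere with center $Z/2$ and radius $\|Z\|/2$. Let $2x_t\in[0,\pi]$ be the angle between $Y_t-Z/2$ and $Y_{t+1}-Z/2$. Then $\|\Delta Y_t\|^2=\mathcal N_0\sin^2x_t$, which proves the upper bound.

The points $Y_0$ and $Y_H$ are antipodal, so $\sum_tx_t\ge\pi/2$. Decreasing the $x_t$ decreases $\sum_t\sin^2x_t$, so it suffices to treat $\sum_tx_t=\pi/2$. The identity
$$\sin^2x+\sin^2x'=1-\cos(x+x')\cos(x-x')$$
shows that replacing two entries by their average does not increase the sum. Among the minimizers, one with the least $\sum_tx_t^2$ must therefore have equal entries. This proves the lower bound.

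Section 3.1 attains equality. To approach it with finite POMDPs, round $z$ to finitely many values and let the seed restore the unrounded value. The critic's information before time $H$ is unchanged. Each $Y_t$ therefore moves by at most the $L^2$ rounding error.

Finally, put $c_t=\frac12\sin(\pi t/H)$, the coefficient of $y$ in $Y_t$. Redrawing $y$ replaces $(c_{t+1}-c_t)^2$ by $c_{t+1}^2+c_t^2$ in $\|\Delta Y_t\|^2$. The noise increases by
$$2\sum_{t<H}c_tc_{t+1}=\frac14\sum_{t<H}\Big(\cos\frac\pi H-\cos\frac{(2t+1)\pi}H\Big)=\frac H4\cos\frac\pi H .\qquad∎$$

### A.5 Proof of Theorem 4.3

*Upper bound.* We evaluate the inner products in (2). They vanish for $t<L$, where the signal is empty.

Fix a block with endpoints $b$ and $e$, and a time $t=e+j<H$ with $0\le j<L$. Write $p=p_j$ and $q=p_{j+1}$. Since $t\le b+2L-1\le b+D$, Lemma B.1 applies. Given $(s_{0:b},h_t)$, the block $z$ has law $\mu$.

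For fixed $(s_{0:b},a_{0:t-1})$, let
$$f_t(z)=\mathbb E[Z\,|\,s_{0:b},\,s_{b+1:e}=z,\,a_{0:t-1}].$$
Lemma 3.1 gives $Y_t=B_p(f_t)$ and $Y_{t+1}=B_q(f_{t+1})$. The second identity also holds when $j=L-1$. In that case $q=1$, and the next signal adds exactly $s_{0:e}$ to the history. That history is determined by $s_{0:e}$ and the actions, since $L\le D$.

The history $h_t$ does not depend on $z$. Hence, for every $z$ in the support of $\mu$, averaging $f_{t+1}(z)$ over $a_t\sim\pi(\cdot|h_t)$ gives $f_t(z)$. It follows that
$$\mathbb E[Y_{t+1}|s_{0:t},h_t,\omega]=B_q(f_t).$$
Apply Lemma 3.1 to $f_t-\mu(f_t)$, conditionally on $(s_{0:b},h_t)$. By polarization,
$$2\langle Y_t,\Delta Y_t\rangle=\big(q-p-d(p,q)\big)\,\sigma_t^2,\qquad \sigma_t^2:=\mathbb E\operatorname{Var}_\mu(f_t).\tag{8}$$
The factor in parentheses is nonnegative.

The quantity $\sigma_t^2$ is the squared norm of the projection of $Z$ onto $L^2(s_{0:e},h_t)\ominus L^2(s_{0:b},h_t)$. By Lemma B.1, this subspace contains $\xi_{b+1},\dots,\xi_e$. These are orthogonal and satisfy $\langle Z,\xi_k\rangle=\|\xi_k\|^2$. Bessel's inequality gives
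$$\sigma_t^2\ge\beta_n:=\sum_{b<k\le\min(e,H)}\|\xi_k\|^2.$$

Let $c_L=\sum_{j<L}d(p_j,p_{j+1})$. Lemma 3.1 gives $c_L\le1$ and $c_L\le2L\sin^2(\pi/2L)\le\pi^2/D$. If $e+L\le H$, the terms (8) for this block sum to at least $(1-c_L)\beta_n$.

If $e+L>H$, then $H\le b+D$. For $b<k\le H$, Lemma B.1 gives $\mathbb E[\xi_k|s_{0:b},h_H]=0$. As $Z$ is a function of $h_H$, we get $\|\xi_k\|^2=\langle Z,\xi_k\rangle=0$. Such blocks have $\beta_n=0$.

Substituting into (2) yields $\mathcal N(i)\le\mathcal N_0-(1-c_L)\beta=\alpha+c_L\beta$.

*Lower bound.* Let $\eta_k=M_k-M_{k-1}$, omitting those that vanish, and let $t_k=\min(k+D,H)$. If $k+D\le H$, exact delay makes $\eta_k$ a function of $h_{t_k}$. Otherwise $Y_{t_k}=Z$. In either case, $\langle Y_{t_k},\eta_k\rangle=\|\eta_k\|^2$. Also $\langle Y_{k-1},\eta_k\rangle=0$. Hence
$$\sum_{t=k-1}^{t_k-1}\Big\langle\Delta Y_t,\frac{\eta_k}{\|\eta_k\|}\Big\rangle=\|\eta_k\|,$$
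and this sum has at most $D+1$ terms. The $\eta_k$ are orthogonal, so the Bessel and Cauchy–Schwarz inequalities give
$$\mathcal N(i)\ge\sum_k\sum_t\Big\langle\Delta Y_t,\frac{\eta_k}{\|\eta_k\|}\Big\rangle^2\ge\sum_k\frac{\|\eta_k\|^2}{D+1}=\frac{\mathcal N_0}{D+1}.$$

*Sharpness of the coefficient of $\alpha$.* Take $\gamma=1$ and $H=D+1$. A uniform sign $z$ is drawn at time $1$ and observed at time $H$. The action $a_D$ is a uniform sign, and $G=a_Dz$. Then $\alpha=1$ and $\beta=0$. No history is aliased, so $\mathcal N^\star=1$ by Theorem 4.1.

*Sharpness of $1/(D+1)$.* Take $\gamma=1$, a single action, and independent standard Gaussians $x_1,\dots,x_{H-D},y$. The variable $x_k$ is drawn at time $k$, and is observed and paid at time $k+D$. The variable $y$ is the seed.

Let $u_{t,k}$ be $(t-k+1)/(D+1)$ clipped to $[0,1]$, and set
$$i_t=\sum_ku_{t,k}x_k+\ell_ty,\qquad \ell_t=\Big(\sum_ku_{t,k}(1-u_{t,k})\Big)^{1/2}.$$
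Then $Z-i_t$ is uncorrelated with $i_t$ and with every observed $x_k$, so $Y_t=i_t$. The coefficient $\ell_t$ is constant for $D\le t\le H-D$, and $\ell_t^2\le D/4$ always. Thus
$$\mathcal N(i)\le\frac{H-D}{D+1}+\frac{D^2}2,\qquad \mathcal N_0=H-D.$$
Now let $H\to\infty$. Finite examples follow by rounding as in Appendix A.4, with the unrounded values of the observed $x_k$ added to the signal. ∎

### A.6 Proof of Corollary 4.1

We have $\hat g-g^\circ=\sum_t\psi_t\Delta Y_t$. It suffices to show that the summands are martingale differences for each of the three critics. Then (1) holds, and Proposition 2.1 and Theorem 4.3 apply.

For the symmetric critic, $\Delta Y_t$ is centered given $(h_t,a_t)$. For the full-state critic, $\alpha=0$ gives $\Delta Y_t=\xi_{t+1}$, which is centered given $(s_{0:t},h_t,a_t)$.

For the Dirichlet signal, $Z=\sum_k\xi_k$ and Lemma B.1 give $Y_t=0$ for $t\le L$. They also give $f_t=f_e$ for $e\le t\le e+L$. Thus $\Delta Y_t=B_q(f_e)-B_p(f_e)$ is a function of $(s_{0:t},h_t,\omega)$, and $\psi_t$ is centered given these variables. ∎

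### A.7 Proof of Theorem 4.4

Let $p_j=\sin^2(\pi j/2L)$, and use the empty signal for $t<L$. For $t=nL+j$, with $n\ge1$ and $0\le j\le L$, set $z_{1,t}=X^n_t$. For $k\ge2$, let $z_{k,t}$ be the $U_k$-quantile of $\nu^n_t$. The $U_k$ are independent uniform variables, which are held fixed over time along with the arrival times $\Gamma_k$.

For $j<L$, the signal consists of $s_{0:(n-1)L}$ and the Dirichlet belief at level $p_j$ built from these points. Each $\nu^n_t$ is centered. With the endpoint weights of Appendix A.2, Lemma 3.1 gives
$$Y_t=m^{n-1}_t+\sum_kw_k(p_j)z_{k,t}.$$
This also holds for $j=L$, where both sides equal $m^n_t$. With $p=p_j$ and $q=p_{j+1}$,
$$\Delta Y_t=\Big[(1-w_1(q))\Delta m^{n-1}_t+w_1(q)\Delta m^n_t\Big]+\sum_k\big(w_k(q)-w_k(p)\big)z_{k,t}+\sum_{k\ge2}w_k(q)\Delta z_{k,t}.$$
We bound the sum over time of the squared norm of each term.

The first term has squared norm at most $\|\Delta m^{n-1}_t\|^2+\|\Delta m^n_t\|^2$. We group with it the increments $\Delta Y_t=\Delta m^0_t$ for $t<L$. Each $m^n$ is a martingale in $t$, so the total is at most $F_L$.

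The second term has squared norm $d(p,q)\|X^n_t\|^2\le\frac{\pi^2}{2L^2}\|X^n_t\|^2$. Moreover,
$$\|X^n_t\|^2=\|m^n_t\|^2-\|m^{n-1}_t\|^2\le\|M_{(n+1)L}\|^2-\|M_{(n-1)L}\|^2 .$$
Summing over $n\ge1$ and $nL\le t<(n+1)L$,
$$\sum_{n,t}\|X^n_t\|^2\le2L\,\mathcal N_0 .\tag{9}$$
The total for the second term is therefore at most $\pi^2\mathcal N_0/L$.

For the third term, condition on the trajectory and the weights. The $\Delta z_{k,t}$ with $k\ge2$ are independent and centered. By Theorem C.2, each has variance $W_2^2(\nu^n_t,\nu^n_{t+1})$. Since $\sum_kw_k^2\le1$, the total is at most $S_L$.

Minkowski's inequality combines the three bounds. ∎

### A.8 Proof of Corollary 4.2

Write $O(\cdot|s)=(1-\varepsilon)\chi+\varepsilon O'(\cdot|s)$ for a fixed law $\chi$. Generate the observations using independent $\mathrm{Bernoulli}(\varepsilon)$ coins $c_k$, drawing $o_k$ from $\chi$ when $c_k=0$ and from $O'$ otherwise.

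*Bound on $F_L$.* Let $b=nL<H$ and $t=\min(b+2L,H)$. Then
$$m^n_t-m^n_b=\mathbb E\Big[\sum_{b<k\le t}(\zeta_k+\xi_k)\,\Big|\,s_{0:b},h_t\Big].$$
Let $J_k=\max(c_k,\dots,c_t)$. On $\{J_k=0\}$, the history from $o_k$ to $o_t$ is generated without reference to the states. Hence $\mathbb E[(1-J_k)\xi_k|s_{0:k-1},h_t]=0$, and we may replace $\xi_k$ by $J_k\xi_k$ above.

Given all the coins, the $\xi_k$ remain martingale differences. Also, $J_k$ is independent of $\xi_k$, and $\mathbb EJ_k\le2L\varepsilon$. Therefore $\|\sum_kJ_k\xi_k\|^2\le2L\varepsilon\sum_k\|\xi_k\|^2$. Each $k$ lies in at most two windows, so
$$\sqrt{F_L}\le\sqrt{2\alpha}+2\sqrt{\varepsilon L\mathcal N_0}.$$

*Bound on $S_L$.* Terms with $t\ge H$ vanish. For $t<H$, let $\tilde X=X^n_t$ if $c_{t+1}=0$. Otherwise, let $\tilde X$ be a fresh draw from $\nu^n_t$.

Given $(s_{0:(n-1)L},h_{t+1})$ and either value of the coin, $\tilde X$ has law $\nu^n_t$. Thus $(\tilde X,X^n_{t+1})$ is a conditional coupling of $\nu^n_t$ and $\nu^n_{t+1}$. We have $\|\tilde X-X^n_t\|^2=2\varepsilon\|X^n_t\|^2$ and $\sum_{n,t}\|\Delta X^n_t\|^2\le2F_L$. By (9),
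$$\sqrt{S_L}\le2\sqrt{\varepsilon L\mathcal N_0}+\sqrt{2F_L}.$$

Theorem 4.4 now gives
$$\sqrt{\mathcal N^\star}\le(2+\sqrt2)\sqrt\alpha+\Big((4+2\sqrt2)\sqrt{\varepsilon L}+\frac{\pi}{\sqrt L}\Big)\sqrt{\mathcal N_0}.$$
Choosing $L=\lceil\varepsilon^{-1/2}\rceil\le2\varepsilon^{-1/2}$ proves the claim. ∎

### A.9 Proof of Proposition 4.1

Define $\tilde Y_t$ by (6), with $\tilde V_t$ in place of $V^\pi(h_t,i_t)$. Then $\tilde Y_H=Z$ and $\tilde Y_t=\mathbb E[\tilde Y_{t+1}|h_t,i_t]$. Backward induction gives $\mathbb E[\tilde Y_t|h_t]=m_t$. As in Appendix A.1, it follows that $\mathbb E[\Delta\tilde Y_t|h_t,a_t]=0$.

By orthogonality, $\|\Delta\tilde Y_t\|^2=\|\tilde Y_{t+1}\|^2-\|\tilde Y_t\|^2$. These terms sum to $\mathcal N_0-\operatorname{Var}\tilde V_0$.

In (3), consecutive signals have correlation $\cos(\pi/2H)$, and $i_H=z$. Hence $\tilde Y_t=\cos^{H-t}(\pi/2H)\,i_t$. Bernoulli's inequality gives $1-\cos^{2H}(\pi/2H)\le\kappa_H$. ∎

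## B Auxiliary Results

**Lemma B.1 (Unobserved transitions).** *Suppose the POMDP has delay $D$, and let $b\le t\le\min(b+D,H)$. Then $(s_{0:b},h_t)$ and $(s_{0:b},a_{0:t-1})$ determine each other. Given them, $s_{b+1:t}$ has law $\prod_{k=b}^{t-1}T(s_{k+1}|s_k,a_k)$. Moreover, $\mathbb E[\xi_k|s_{0:b},h_t]=0$ for all $k>b$.*

*Proof.* The first claim follows from Definition 3.1. The probability of $(s_{0:t},a_{0:t-1})$ is
$$\prod_{k<t}\pi(a_k|h_k)\,T(s_{k+1}|s_k,a_k).$$
Its policy factors do not involve $s_{b+1:t}$, which proves the second claim.

For $b<k\le t$, the variable $\xi_k$ is a function of $(s_{0:k},a_{0:k-1})$ with mean zero under $s_k\sim T(\cdot|s_{k-1},a_{k-1})$. For $k>t$, it is centered given $(s_{0:t},h_t)$. The last claim follows in both cases. ∎

## C External Results

**Theorem C.1 (Stick-breaking; [17]).** *Let $\mu$ be a law on a finite set, and let $\tau>0$. If $v_k\sim\mathrm{Beta}(1,\tau)$ and $z_k\sim\mu$ are all independent, then*
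$$\sum_kv_k\prod_{l<k}(1-v_l)\,\mathbf 1_{z_k}\sim\mathrm{Dir}(\tau\mu).$$
*If $v\sim\mathrm{Beta}(1,\tau)$ is independent of $B\sim\mathrm{Dir}(\tau\mu)$, then $v\mathbf 1_z+(1-v)B\sim\mathrm{Dir}(\tau\mu+\mathbf 1_z)$ for each fixed $z$.*

**Theorem C.2 (Quantile coupling; [18, Section 2.2]).** *If $\nu$ and $\nu'$ are laws on $\mathbb R$ with finite second moments and quantile functions $Q$ and $Q'$, then*
$$W_2^2(\nu,\nu')=\int_0^1\big(Q(u)-Q'(u)\big)^2\,du.$$
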